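\documentclass[oneside,american]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{url}
\usepackage{babel}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Near-perfect efficiency of a two-gamma sampler]{Near-perfect efficiency of a two-gamma sampler for the von Mises--Fisher distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Power recently showed that the worst-case acceptance probability of the Ulrich--Wood sampler for the von Mises--Fisher distribution on $\mathbb{S}^{n}$ lies between $0.657\ldots$ and $1/\sqrt{2}$ for every $n$. This note constructs an exact sampler, also tuned in closed form, which accepts with probability at least $9/10$ for every $n$ and every concentration $\kappa$. Its rejection probability is $O(1/(n+\kappa))$, and the worst case over $\kappa$ is asymptotic to $1/(4n)$. Each proposal solves a quadratic equation built from two gamma variables.
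\end{abstract}

\maketitle

\section{The von Mises--Fisher sampling problem}

Fix $n\geq1$, $\mu\in\mathbb{S}^{n}\subset\mathbb{R}^{n+1}$ and $\kappa\geq0$, and write $a=n/2$ throughout. A von Mises--Fisher vector $X$ has density proportional to $\exp(\kappa\mu^{\top}x)$ on $\mathbb{S}^{n}$. The direction of its component in $\mu^{\perp}$ is uniform and independent of $T=\mu^{\top}X$, so only $T$ needs attention. Its density on $(-1,1)$ is
\begin{equation}\label{eq:target}
p_{\kappa,n}(t)=\frac{e^{\kappa t}h_{n}(t)}{Z_{n}(\kappa)},\qquad h_{n}(t)=c_{n}(1-t^{2})^{a-1},\qquad Z_{n}(\kappa)=\int_{-1}^{1}e^{\kappa t}h_{n}(t)\,\dd t,
\end{equation}
where $c_{n}$ makes $h_{n}$ a probability density.

The usual generator for $T$ is the rejection sampler of Ulrich and Wood \cite{ulrich,wood}, which on the circle is essentially that of Best and Fisher \cite{bestfisher}. In the description given by Power \cite{power}, it proposes $\tanh(\psi_{0}+\tanh^{-1}(2B-1))$, where
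\[
B\sim\mathsf{Beta}(a,a),\qquad\tanh\psi_{0}=\frac{\kappa}{a+\sqrt{a^{2}+\kappa^{2}}}.
\]
The main theorem of \cite{power} states that its acceptance probability $\alpha_{n}(\kappa)$ satisfies
\[
\inf_{\kappa\geq0}\alpha_{n}(\kappa)=L_{n}:=\frac{\Gamma\left(\frac{n+1}{2}\right)}{2\sqrt{\pi}}\left(\frac{2e}{n}\right)^{n/2}\geq\sqrt{\frac{e}{2\pi}}=0.657\ldots.
\]
Since $L_{n}$ increases to $1/\sqrt{2}$, in every dimension more than $29\%$ of proposals are lost once $\kappa$ is large.

These losses can be reduced by numerical work, such as refining a piecewise envelope \cite{vws}, inverting the distribution function \cite{kurz}, or tabulating a mixture \cite{kang}. We ask what can be achieved when, as for Ulrich--Wood, the tuning and the test are fixed elementary formulas. For such samplers, the guarantee of \cite{power} is the best that we know of which covers all $n$ and $\kappa$.

Two cases need no rejection: $T$ is a rescaled beta variable if $\kappa=0$, and a truncated exponential variable if $n=2$. In the constructions below, $\kappa>0$ and $n\neq2$.

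\subsection{The two-gamma proposal}

For $k>0$, relate $(g_{1},g_{2})\in(0,\infty)^{2}$ to $(t,s)\in(-1,1)\times(k,\infty)$ by
\[
g_{1}=\tfrac{1}{2}(1-t)(s+k),\qquad g_{2}=\tfrac{1}{2}(1+t)(s-k).
\]
This is a bijection, because $g_{1}/(s+k)+g_{2}/(s-k)=1$ has exactly one root $s>k$. The positive quantities $y=s-k$ and $z=k(1+t)$ satisfy
\begin{equation}\label{eq:yz}
y-z=g_{1}+g_{2}-2k,\qquad yz=2kg_{2},\qquad J:=y+z=s+kt,
\end{equation}
and the inverse map is
\begin{equation}\label{eq:map}
J=\sqrt{(g_{1}+g_{2}-2k)^{2}+8kg_{2}},\qquad s=\frac{g_{1}+g_{2}+J}{2},\qquad t=\frac{k+g_{2}-g_{1}}{s}.
\end{equation}

Let $(T,S)$ be the image under \eqref{eq:map} of independent unit-rate variables $G_{1}\sim\mathsf{Gamma}(a)$ and $G_{2}\sim\mathsf{Gamma}(b)$. Since $g_{1}+g_{2}=s-kt$ and $|\partial(g_{1},g_{2})/\partial(t,s)|=(s+kt)/2$, its density is proportional to
\begin{equation}\label{eq:joint}
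\left\{(1-t)^{a-1}(1+t)^{b-1}e^{kt}\right\}\left\{(s+k)^{a-1}(s-k)^{b-1}e^{-s}\right\}(s+kt).
\end{equation}
When $b=a$ and $k=\kappa$, the first factor is the target \eqref{eq:target}. It remains to remove the affine factor $s+kt$, and we give two ways of doing so.

Formula \eqref{eq:joint} is a two-variable instance of the classical Dixon--Anderson calculation for zeros of random rational functions; see \cite{forresterrains}. Also, $T$ maximises $kt+G_{1}\log(1-t)+G_{2}\log(1+t)$. The general idea of proposing the optimiser of a randomly perturbed objective, and then correcting its law, appears in \cite{newtonraftery,rto}.

\subsection{The tangent test}

For $n\geq8$, take
\begin{equation}\label{eq:delta}
k=\kappa,\qquad g=a-\frac{1}{4},\qquad\delta=\frac{1}{2}\left(1+\frac{\kappa-g}{\sqrt{\kappa^{2}+g^{2}}}\right)\in(0,1),\qquad b=a-\delta.
\end{equation}
Draw $(T,S)$ as above, set $y=S-\kappa$ and $z=\kappa(1+T)$, and accept $T$ with probability
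\begin{equation}\label{eq:R}
R=\frac{1}{y+z}\left(\frac{y}{1-\delta}\right)^{1-\delta}\left(\frac{z}{\delta}\right)^{\delta}.
\end{equation}
The weighted arithmetic--geometric mean inequality gives $R\leq1$. Multiplying \eqref{eq:joint} by $R$ cancels $s+kt$ and restores the exponent of $1+t$ to $a-1$. What is left is $p_{\kappa,n}(t)$ times a function of $s$, so an accepted $T$ has exactly the law \eqref{eq:target}.

\subsection{The chord test}

In low dimension there is little room to reduce the shape $b$. We instead keep $b=a$, reduce $k$, and work with $|T|$. The construction is valid for every $n\neq2$. Put $\rho=1$ if $n=1$, and $\rho=\tanh\psi_{0}$ if $n\geq3$. Let $k\in(0,\kappa)$ solve
\begin{equation}\label{eq:k}
\cosh\kappa=\cosh k+\rho\sinh k,\qquad\text{i.e.}\qquad k=\log\frac{\cosh\kappa+\sqrt{\sinh^{2}\kappa+\rho^{2}}}{1+\rho},
\end{equation}
and write $\tau=\tanh k$. For $x>0$, $v\in[0,1]$ and $s>k$, define
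\begin{gather*}
D_{x}(v)=\frac{x\cosh kv+kv\sinh kv}{\cosh\kappa v},\qquad\sigma(s)=k+a+(a-1)\frac{s-k}{s+k},\\
\underline{D}(x)=\min\{D_{x}(0),D_{x}(1)\}=\min\left\{x,\frac{x+k\tau}{1+\rho\tau}\right\}.
\end{gather*}
Draw $(T,S)$ with this $k$ and with $b=a$, set $V=|T|$, and \emph{reject} with probability
\begin{equation}\label{eq:r}
r=\frac{D_{\sigma(S)}(V)-\underline{D}(\sigma(S))}{D_{S}(V)}.
\end{equation}
On acceptance, return $V$ with probability $(1+e^{-2\kappa V})^{-1}$, and $-V$ otherwise.

Let $m$ be the probability density on $(k,\infty)$ proportional to $(s^{2}-k^{2})^{a-1}e^{-s}$, and let $\bar{s}$ be its mean. The derivatives of $(s-k)m(s)$ and $(s^{2}-k^{2})m(s)$ integrate to zero, which gives
\begin{equation}\label{eq:stein}
\E_{m}[\sigma(S)]=\bar{s},\qquad\E_{m}[S^{2}]=2a\bar{s}+k^{2}.
\end{equation}
Thus $\sigma(S)$ is a bounded substitute for $S$ with the same mean under $m$. Its range is $(k,k+\frac{1}{2})$ if $n=1$, and lies in $(k+a,k+2a)$ if $n\geq3$. We write $s_{*}$ for the lower endpoint, $k$ or $k+a$ respectively.

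\begin{lem}\label{lem:chord}
We have $\kappa-k\leq\log(1+\rho)$, $\rho\leq k/s_{*}$ and $0\leq r\leq1$. The chord test returns an exact draw from \eqref{eq:target}, and its acceptance probability is
\begin{equation}\label{eq:chordacc}
\frac{Z_{n}(\kappa)\,\E_{m}[\underline{D}(\sigma(S))]}{\bar{s}Z_{n}(k)+kZ_{n}'(k)}.
\end{equation}
\end{lem}

\begin{proof}
\emph{The tuning.} With $\varepsilon=\kappa-k$, the addition formula and $\cosh k\geq\sinh k$ give $\cosh\kappa\geq\cosh k+(e^{\varepsilon}-1)\sinh k$. Hence $\varepsilon\leq\log(1+\rho)$. If $n=1$ then $\rho=k/s_{*}$. If $n\geq3$, then $\kappa=2a\rho/(1-\rho^{2})$, and convexity gives $(1+\rho)\log(1+\rho)\leq2\rho\log2\leq a\rho$. Therefore
\[
k\geq\frac{2a\rho}{1-\rho^{2}}-\frac{a\rho}{1+\rho}=\frac{a\rho}{1-\rho},
\]
which says that $\rho\leq k/(k+a)$.

\emph{The bound $r\geq0$.} Fix $x>0$, put $c=\underline{D}(x)$, and expand
\[
F(v):=(D_{x}(v)-c)\cosh\kappa v=\sum_{j\geq0}\left\{(x+2j)(k/\kappa)^{2j}-c\right\}\frac{(\kappa v)^{2j}}{(2j)!}.
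\]
The sequence $(x+2j)(k/\kappa)^{2j}$ is log-concave, starts at $x\geq c>0$, and tends to zero. The coefficients are therefore non-negative up to some index $j_{0}$ and negative afterwards. It follows that $v^{-2j_{0}}F(v)$ is non-increasing for $v>0$. Since $F(1)\geq0$, we obtain $D_{x}\geq\underline{D}(x)$ on $[0,1]$.

\emph{The bound $r\leq1$.} Write $\sigma=\sigma(s)$. Then
\[
D_{\sigma}(v)-D_{s}(v)=(\sigma-s)\frac{\cosh kv}{\cosh\kappa v}\leq\sigma-k,
\]
so it suffices to show that $\sigma-k\leq\underline{D}(\sigma)$. This is equivalent to $\rho\tau(\sigma-k)\leq k(1+\tau)$. The left side is at most $\tau/2\leq k$ if $n=1$, and at most $(k/a)\tau\cdot2a=2k\tau$ if $n\geq3$, so the inequality holds.

\emph{Exactness.} Summing \eqref{eq:joint} over $t=\pm v$ shows that $(V,S)$ has density
\[
\frac{2h_{n}(v)\cosh(\kappa v)\,m(s)\,D_{s}(v)}{\bar{s}Z_{n}(k)+kZ_{n}'(k)}.
\]
Multiplication by $1-r$ replaces $D_{s}(v)$ by $\underline{D}(\sigma(s))+(s-\sigma(s))\cosh kv/\cosh\kappa v$. By \eqref{eq:stein}, the second term integrates to zero against $m$. An accepted $V$ thus has density proportional to $h_{n}(v)\cosh\kappa v$, and the total accepted mass is \eqref{eq:chordacc}. The random sign converts this density into \eqref{eq:target}.
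\end{proof}

\subsection{Near-perfect efficiency}

The \emph{two-gamma sampler} uses the tangent test for $n\geq8$, the chord test for $n\in\{1,3,4,5,6,7\}$, and a direct draw when $n=2$ or $\kappa=0$. Write $\alpha_{n}^{\star}(\kappa)$ for its acceptance probability.

\begin{thm}\label{thm:main}
The two-gamma sampler is exact. There is an absolute constant $C$ such that, for all $n\geq1$ and $\kappa\geq0$,
\[
\alpha_{n}^{\star}(\kappa)\geq\frac{9}{10}\qquad\text{and}\qquad1-\alpha_{n}^{\star}(\kappa)\leq\frac{C}{n+\kappa}.
\]
For $n\geq8$ and all $\kappa\geq0$, one has the explicit bound
\begin{equation}\label{eq:main}
1-\alpha_{n}^{\star}(\kappa)\leq-\log\alpha_{n}^{\star}(\kappa)\leq\frac{1}{4(n-4)}+\frac{25}{32(n-3)^{2}}.
\end{equation}
Its leading term is sharp:
\[
\inf_{\kappa\geq0}\alpha_{n}^{\star}(\kappa)=1-\frac{1+o(1)}{4n}\qquad\text{as }n\to\infty.
\]
\end{thm}

\begin{proof}
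Exactness was shown above, and we may assume $\kappa>0$ and $n\neq2$. We begin with the tangent test, so that $n\geq8$ and $b>a-1\geq3$.

\smallskip\noindent
\emph{A hyperbolic coordinate.} Regard $\Lambda=\frac{1}{2}\log(y/z)$ as a function of $(g_{1},g_{2})$. By \eqref{eq:yz},
\begin{equation}\label{eq:Lambda}
\sinh\Lambda=\frac{g_{1}+g_{2}-2\kappa}{2\sqrt{2\kappa g_{2}}},\qquad\tanh\Lambda=\frac{g_{1}+g_{2}-2\kappa}{J}.
\end{equation}
Set $\Lambda_{0}=\Lambda(g,g)$. Then $\tanh\Lambda_{0}=(g-\kappa)/\sqrt{g^{2}+\kappa^{2}}=1-2\delta$, and \eqref{eq:R} becomes
\[
-\log R=\log\cosh\Lambda-\log\cosh\Lambda_{0}-(\Lambda-\Lambda_{0})\tanh\Lambda_{0}\leq\tfrac{1}{2}(\Lambda-\Lambda_{0})^{2}.
\]
Evaluating at $(G_{1},G_{2})$ and applying Jensen's inequality gives
\begin{equation}\label{eq:biasvar}
-\log\alpha_{n}^{\star}(\kappa)\leq\tfrac{1}{2}\Var\Lambda+\tfrac{1}{2}(\E\Lambda-\Lambda_{0})^{2}.
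\end{equation}

\smallskip\noindent
\emph{The variance.} Put $\xi_{i}=\sqrt{g_{i}}$ and $\ell=\sqrt{2\kappa}$, so that $\sinh\Lambda=(\xi_{1}^{2}+\xi_{2}^{2}-\ell^{2})/(2\ell\xi_{2})$. Differentiation gives
\[
|\nabla_{\xi}\sinh\Lambda|^{2}=\frac{4\xi_{1}^{2}\xi_{2}^{2}+(\xi_{2}^{2}-\xi_{1}^{2}+\ell^{2})^{2}}{4\ell^{2}\xi_{2}^{4}}=\frac{(\xi_{1}^{2}+\xi_{2}^{2}-\ell^{2})^{2}+4\ell^{2}\xi_{2}^{2}}{4\ell^{2}\xi_{2}^{4}}=\frac{\cosh^{2}\Lambda}{\xi_{2}^{2}}.
\]
Hence, whatever the value of $\kappa$,
\begin{equation}\label{eq:grad}
|\nabla_{\xi}\Lambda|=\frac{1}{\xi_{2}},\qquad\text{i.e.}\qquad g_{1}(\partial_{g_{1}}\Lambda)^{2}+g_{2}(\partial_{g_{2}}\Lambda)^{2}=\frac{1}{4g_{2}}.
\end{equation}
The Poincar\'e inequality for independent unit-rate gamma variables (the tensorised spectral gap of the Laguerre operator; see \cite{bgl}) states that
\[
\Var f(G_{1},G_{2})\leq\E\left[G_{1}(\partial_{g_{1}}f)^{2}+G_{2}(\partial_{g_{2}}f)^{2}\right]
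\]
for smooth square-integrable $f$. Applying it to $\Lambda$ and to $\sqrt{g_{1}}$ yields
\begin{equation}\label{eq:var}
\Var\Lambda\leq\frac{1}{4(b-1)}\leq\frac{1}{2(n-4)},\qquad\left(\E\sqrt{G_{1}}\right)^{2}\geq a-\frac{1}{4}=g.
\end{equation}

\smallskip\noindent
\emph{The bias.} Let $y_{1},z_{1},J_{1},\Lambda_{1}$ be the values of $y,z,J,\Lambda$ at $(g_{1},g_{2})=(g,b+\frac{1}{4})$. We have the factorisation
\[
J^{2}=(g_{1}+g_{2}+2\kappa)^{2}-8\kappa g_{1}=\left\{(\xi_{1}-\ell)^{2}+\xi_{2}^{2}\right\}\left\{(\xi_{1}+\ell)^{2}+\xi_{2}^{2}\right\}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:var},
\[
(\E J)^{2}\leq(a+b+2\kappa)^{2}-8\kappa\left(\E\sqrt{G_{1}}\right)^{2}\leq J_{1}^{2}.
\]
Since also $\E[y-z]=y_{1}-z_{1}$, it follows that $\E y\leq y_{1}$ and $\E z\leq z_{1}$. Now apply Jensen's inequality to each of the expressions
\[
\Lambda=\log y-\tfrac{1}{2}\log(2\kappa g_{2}),\qquad-\Lambda=\log z-\tfrac{1}{2}\log(2\kappa g_{2}).
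\]
This gives $2|\E\Lambda-\Lambda_{1}|\leq\log(b+\frac{1}{4})-\E\log G_{2}$. By concavity of the digamma function,
\[
\E\log G_{2}=\frac{\Gamma'(b)}{\Gamma(b)}\geq\int_{b-1/2}^{b+1/2}\frac{\Gamma'(x)}{\Gamma(x)}\,\dd x=\log\left(b-\tfrac{1}{2}\right).
\]
The points defining $\Lambda_{0}$ and $\Lambda_{1}$ differ only in their second coordinate, by at most $\frac{1}{2}$, and $|\partial_{g_{2}}\Lambda|\leq1/(2g_{2})$ by \eqref{eq:grad}. Altogether,
\[
|\E\Lambda-\Lambda_{0}|\leq\frac{1}{2}\log\frac{b+1/4}{b-1/2}+\frac{1}{2}\left|\log\frac{b+1/4}{g}\right|\leq\frac{3/8}{a-3/2}+\frac{1/4}{a-3/4}\leq\frac{5}{4(n-3)}.
\]
Together with \eqref{eq:biasvar} and \eqref{eq:var}, this proves \eqref{eq:main}. The right side of \eqref{eq:main} is at most $3/32<\log(10/9)=0.1053\ldots$, so $\alpha_{n}^{\star}(\kappa)\geq9/10$ for $n\geq8$.

\smallskip\noindent
\emph{Sharpness.} Take $\kappa=g$. Then $\delta=\frac{1}{2}$, $R=1/\cosh\Lambda$ and $G_{1}+G_{2}\sim\mathsf{Gamma}(2\kappa)$. By \eqref{eq:Lambda}, the central limit theorem and the convergence $G_{2}/n\to\frac{1}{2}$ in probability, $n\sinh^{2}\Lambda$ converges in law to $\chi_{1}^{2}/2$. Thus $n(1-R)$ converges in law to $\chi_{1}^{2}/4$. Fatou's lemma gives $\liminf_{n}n(1-\alpha_{n}^{\star}(g))\geq\frac{1}{4}$, which matches \eqref{eq:main}.

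\smallskip\noindent
\emph{Decay in $\kappa$ for $n\geq8$.} Put $W=z/J=(1-\tanh\Lambda)/2$. Using $\log x\leq x-1$,
\[
1-R\leq-\log R=\delta\log\frac{\delta}{W}+(1-\delta)\log\frac{1-\delta}{1-W}\leq\frac{(W-\delta)^{2}}{W(1-W)}=\frac{\sinh^{2}(\Lambda-\Lambda_{0})}{\cosh^{2}\Lambda_{0}}.
\]
By \eqref{eq:grad}, $\Lambda$ is $1$-Lipschitz for the hyperbolic metric $|\dd\xi|/\xi_{2}$ on the upper half-plane. The distance $d$ in this metric satisfies $\cosh d(\xi,\xi')=1+|\xi-\xi'|^{2}/(2\xi_{2}\xi_{2}')$. Hence
\[
Y:=\cosh(\Lambda-\Lambda_{0})-1\leq\frac{\sum_{i}(\sqrt{G_{i}}-\sqrt{g})^{2}}{2\sqrt{gG_{2}}}\leq\frac{\sum_{i}(G_{i}-g)^{2}}{2g^{3/2}\sqrt{G_{2}}}.
\]
Uniformly over $n\geq8$ and $\kappa$, we have $\E(G_{i}-g)^{8}=O(n^{4})$ and $\E G_{2}^{-2}=\{(b-1)(b-2)\}^{-1}=O(n^{-2})$. The Cauchy--Schwarz inequality then gives $\E Y^{2}=O(n^{-2})$, and so $\E\sinh^{2}(\Lambda-\Lambda_{0})=\E[2Y+Y^{2}]=O(1/n)$. Since $1/\cosh^{2}\Lambda_{0}=2g\kappa/(g^{2}+\kappa^{2})$, we conclude that
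\[
1-\alpha_{n}^{\star}(\kappa)=O\left(\frac{\kappa}{n^{2}+\kappa^{2}}\right)=O\left(\frac{1}{n+\kappa}\right),
\]
with absolute implied constants.

\smallskip\noindent
\emph{An elementary bound for the chord test.} From now on $n\in\{1,3,4,5,6,7\}$. Let $\E_{x}$ denote expectation when $V$ has density proportional to $h_{n}(v)\cosh xv$ on $(0,1)$, and consider
\[
\omega(x):=\frac{Z_{n}'(x)}{Z_{n}(x)\tanh x}=\E_{x}\left[\frac{V\tanh xV}{\tanh x}\right]\leq1,\qquad x>0.
\]
The function $v\tanh(xv)/\tanh x$ increases in $v$. It also increases in $x$, because its logarithmic derivative is $2v/\sinh(2xv)-2/\sinh(2x)\geq0$. The law of $V$ increases with $x$ in the likelihood ratio order. Therefore $\omega$ is non-decreasing, and $\omega(0+)=Z_{n}''(0)=1/(n+1)$. Writing $w=\omega(k)\in[\frac{1}{n+1},1]$, we obtain from \eqref{eq:k} that
\[
\log\frac{Z_{n}(\kappa)}{Z_{n}(k)}\geq w\int_{k}^{\kappa}\tanh x\,\dd x=w\log(1+\rho\tau).
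\]
Put $\beta=k\tau/\bar{s}$ and $\gamma=k\tau/s_{*}$. By Lemma \ref{lem:chord}, $\rho\tau\leq\gamma$, and so $\underline{D}(x)\geq(x+k\tau)/(1+\gamma)$ for $x\geq s_{*}$. Substituting in \eqref{eq:chordacc} and using \eqref{eq:stein} gives
\begin{equation}\label{eq:elem}
\alpha_{n}^{\star}(\kappa)\geq\frac{(1+\rho\tau)^{w}}{1+\gamma}\cdot\frac{1+\beta}{1+\beta w}.
\end{equation}
The last factor is non-decreasing in $\beta$, so $\beta$ may be replaced by any non-negative lower bound.

\smallskip\noindent
\emph{Decay in $\kappa$ for $n\leq7$.} Since $\gamma\leq\tau$, \eqref{eq:elem} implies $\alpha_{n}^{\star}(\kappa)\geq(1+\rho\tau)^{w}/(1+\tau)$. Let $\kappa\to\infty$, and recall that $k\geq\kappa-\log2$. The large-argument expansion of the modified Bessel functions (Equation 10.40.1 of \cite{dlmf}) gives
\[
Z_{n}'(k)/Z_{n}(k)=I_{a+1/2}(k)/I_{a-1/2}(k)=1-O(1/k).
\]
Thus $\rho$, $\tau$ and $w$ are all $1-O(1/\kappa)$, and so is $\alpha_{n}^{\star}(\kappa)$. As only finitely many $n$ are involved, this completes the proof of the bound $C/(n+\kappa)$.

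\smallskip\noindent
\emph{The constant $9/10$ for $3\leq n\leq7$.} By \eqref{eq:stein}, $\bar{s}^{2}\leq2a\bar{s}+k^{2}$. Hence $\beta\geq\theta\tau$, where
\[
\theta:=\frac{k}{a+\sqrt{a^{2}+k^{2}}}\leq\rho\leq\frac{k}{k+a}=\frac{2\theta}{1+2\theta-\theta^{2}}.
\]
Then \eqref{eq:elem} yields
\[
-\log\alpha_{n}^{\star}(\kappa)\leq\log\frac{1+\tau k/(k+a)}{1+\tau\theta}+\left\{\log(1+w\theta\tau)-w\log(1+\theta\tau)\right\}.
\]
The first term can only increase if $\tau$ is replaced by $1$. To the second we apply Hoeffding's lemma, $\log(1-w+we^{u})\leq wu+u^{2}/8$, with $u=\log(1+\theta\tau)$. This gives
\begin{equation}\label{eq:theta}
-\log\alpha_{n}^{\star}(\kappa)\leq\log(1+\eta(\theta))+\frac{\log^{2}(1+\theta)}{8},\qquad\eta(\theta)=\frac{\theta(1-\theta)^{2}}{(1+\theta)(1+2\theta-\theta^{2})}.
\end{equation}
On $[0,1]$ we have $\eta\leq2/25$, because
\[
2(1+\theta)(1+2\theta-\theta^{2})-25\theta(1-\theta)^{2}=\frac{(9\theta-2)^{2}(40-27\theta)+9\theta+2}{81}>0.
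\]
For $\theta\leq3/5$, the bound \eqref{eq:theta} is therefore at most $\log1.08+(\log1.6)^{2}/8<0.1046$. On $[3/5,1]$ the numerator of $\eta$ decreases and its denominator increases, so the bound is at most $\eta(3/5)+(\log2)^{2}/8<0.093$. Both values are below $\log(10/9)$.

\smallskip\noindent
\emph{The constant $9/10$ for $n=1$.} Here $\rho=1$, $\gamma=\tau$ and $w\geq\frac{1}{2}$. By \eqref{eq:stein}, $\bar{s}\leq k+\frac{1}{2}$, so we may replace $\beta$ in \eqref{eq:elem} by $\beta_{0}=2k\tau/(2k+1)\leq\tau$. For $w\geq\frac{1}{2}$, the logarithmic derivative in $w$ of the resulting bound is
\[
\log(1+\tau)-\frac{\beta_{0}}{1+\beta_{0}w}\geq\log(1+\tau)-\frac{2\tau}{2+\tau}\geq0.
\]
We may thus set $w=\frac{1}{2}$, and find that
\[
\alpha_{1}^{\star}(\kappa)\geq\frac{1}{\sqrt{1+\tau}}\left(1+\frac{\tau}{2+\tau+1/k}\right).
\]
The arithmetic--geometric mean inequality gives $\frac{9}{10}\sqrt{1+\tau}\leq\frac{1}{3}(1+\tau+1.35^{2})\leq\frac{16}{17}+\frac{\tau}{3}$. It is therefore enough to prove $\tau/(2+\tau+1/k)\geq\frac{\tau}{3}-\frac{1}{17}$, which rearranges to
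\begin{equation}\label{eq:circle}
(17\tau-3)/k\leq6+20\tau-17\tau^{2}.
\end{equation}
This is clear for $\tau\leq3/17$, so suppose that $\tau>3/17$.

If $k\geq14/9$, replace $1/k$ by $9/14$. The right side of \eqref{eq:circle} minus the left is then concave in $\tau$, positive at $3/17$ and zero at $1$, and \eqref{eq:circle} follows.

If $k<14/9$, then $\tau<0.92$. Comparing power series gives $k=\tanh^{-1}\tau\geq\tau/(1-\tau^{2}/3)$, so \eqref{eq:circle} follows from
\[
3-11\tau+19\tau^{2}-\tfrac{34}{3}\tau^{3}\geq0.
\]
This cubic is decreasing, since its derivative has negative discriminant, and its value at $0.92$ exceeds $0.13$. The proof is complete.
\end{proof}

\subsection{Comments and outlook}
\begin{enumerate}
\item If $N$ is the number of proposals per draw, Theorem \ref{thm:main} gives
\[
\sup_{n\geq1,\;\kappa\geq0}\E[N]\leq\frac{10}{9},\qquad\sup_{\kappa\geq0}\E[N]=1+\frac{1+o(1)}{4n}.
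\]
For Ulrich--Wood, the corresponding values are $1.520\ldots$ and $\sqrt{2}+o(1)$ \cite{power}. On $\mathbb{S}^{100}$, for example, \eqref{eq:main} guarantees acceptance above $99.7\%$ at every concentration.

\item No retuning of the Ulrich--Wood proposal can achieve such a gain. Consider any proposal $\Psi=\psi_{1}+\tanh^{-1}(2B-1)$ for $\tanh^{-1}T$, with $\psi_{1}\in\mathbb{R}$ and $B\sim\mathsf{Beta}(p,q)$. The target density $f(\psi)=c_{n}e^{\kappa\tanh\psi}(\cosh\psi)^{-n}/Z_{n}(\kappa)$ has tails of order $e^{-n|\psi|}$, so a valid envelope needs $p,q\leq a$. The maximum of the proposal density is
\[
M(p,q)=\frac{2p^{p}q^{q}\,\Gamma(p+q)}{(p+q)^{p+q}\,\Gamma(p)\Gamma(q)}.
\]
This increases in each argument, because $\log x-\Gamma'(x)/\Gamma(x)$ is decreasing. The acceptance probability is thus at most $M(a,a)/f(\psi_{0})=c_{n}/f(\psi_{0})$, which is the formula for $\alpha_{n}(\kappa)$ in \cite{power}.

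\item A trial uses two gamma variables, as does the usual construction of the beta variable in Ulrich--Wood, together with a fixed number of elementary function evaluations. Like \cite{power}, we count proposals in exact arithmetic, and we make no claim about running times.

\item The comparison with Ulrich--Wood concerns worst cases and large $\kappa$. We do not claim an improvement at each small $\kappa$, where $\alpha_{n}(\kappa)$ is already close to one. The constant $9/10$ has not been optimised, and the exact worst case for fixed $n$ remains to be determined.
\end{enumerate}

\end{document}
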